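# The Effect of Randomly Directed Outliers and Heavy Tails in Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A few outliers in well chosen directions can ruin sliced inverse regression (SIR). This paper asks what happens when nobody chooses the directions. We first prove an exact identity. Let $S$ be the sum of the outer products of $n\ge p$ vectors in $\mathbb R^p$ with independent uniform directions and arbitrary given lengths. Draw these vectors with replacement, with probabilities proportional to their squared projections on a fixed plane, until $p$ different ones have appeared. The mean squared sine of the angle between $\beta$ and $S^{-1}\beta$ is $1/p$ times the expected number of vectors drawn more than once.

We then consider elliptical regressors with finite mean whose slice means span the target subspace. For a single index, the identity gives the asymptotic error of SIR under $o(n)$ randomly directed outliers of total length $o(n)$. Without contamination, SIR is consistent exactly when the regressors lie in the normal domain of attraction. For tail index $\alpha<2$, every squared cosine between estimate and target tends to $\alpha/2$ as first $n$ and then $p$ grows, whereas SIR with known scatter is consistent. For $\alpha<1$, in single-index models with equal slices and a link tending to $\pm\infty$, the ranking is reversed: the limit is $0$ with known scatter and $1/\{2+(\pi/2)\cot^2(\pi\alpha/2)\}$ with estimated scatter.

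*AMS (2000) subject classification.* Primary 62G35, Secondary 62H10, 62G08.
*Keywords and phrases.* Subspace estimation, Data contamination, Sliced inverse regression, Infinite variance, Birthday problem

## 1 Introduction

Sliced inverse regression (Li, 1991) estimates a subspace $\mathcal B\subset\mathbb R^p$ through which regressors $X$ act on a response $Y$. Its sensitivity to an outlier depends strongly on the outlier's direction (Gather et al., 2002; Prendergast, 2005). Genschel (2017) analyzed the worst case and found two different mechanisms. If the regressor covariance $\Sigma$ is known, remote outliers attract the estimate, so the harmful ones are orthogonal to $\mathcal B$. If $\Sigma$ is estimated, they repel it, so the harmful ones lie in $\mathcal B$. She also remarked that heavy tailed regressors might supply harmful points on their own.

This suggests a question. *How much damage is done by outliers that are not aimed, and which version of SIR suffers more?* Under the second mechanism, one remote outlier in a random direction should remove a fraction $1/p$ of the target on average. A heavy tailed sample, however, contains outliers of many magnitudes, in more directions than there are dimensions, and their effects do not add.

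The closest earlier work falls into three groups.

First, the poor performance of SIR with heavy tailed regressors is well documented and has led to modified procedures (Wang et al., 2008; Chiancone et al., 2017; Chen et al., 2022). Stable limits for heavy tailed sample covariance matrices are classical (Meerschaert and Scheffler, 1999). To our knowledge, the limiting error of SIR itself has not been determined.

Second, the squared cosine between $\beta$ and $S^{-1}\beta$ is known in adaptive filtering as the signal-to-noise ratio loss. Reed et al. (1974) found its beta distribution for Gaussian samples, and Besson (2021) surveys extensions. Our identity gives its mean for arbitrary lengths, which need be neither independent nor identically distributed.

Third, when $p$ is proportional to $n$, the effect of elliptical data on inverse sample covariance matrices was studied by El Karoui (2010). Adomaityte et al. (2023) treat regression with infinite variance designs in that regime by the replica method. Our calculations for large $p$ use standard leave-one-out arguments of the kind found in the random matrix literature.

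The remainder of the paper proceeds as follows. Section 2 sets up the model. Section 3 gives the identity and its consequences for contaminated samples. Section 4 treats heavy tails, including tails so heavy that the slice means no longer settle down. Section 5 illustrates the formulas, Section 6 concludes, and Section 7 contains the proofs.

## 2 Dimension Reduction with Randomly Directed Contamination

**2.1. Background of SIR.** Let $X=\mu+\Sigma^{1/2}RU$, where $U$ is uniform on the unit sphere of $\mathbb R^p$ and $R>0$ is independent of $U$. The scatter matrix $\Sigma$ is positive definite; second moments need not exist. We say that $R$ has *tail index* $\alpha$ if $P(R>r)$ is regularly varying with index $-\alpha$. The multivariate $t$ law with $\alpha$ degrees of freedom is an example.

Let $Y=g(B^\top X,\varepsilon)$, with $\varepsilon$ independent of $X$, have a continuous distribution function $G$. The columns of $B$ span $\mathcal B$, whose dimension $1\le K<p$ is known. An i.i.d. sample $(x_i,y_i)$, $i\le n$, is divided by the ranks of the $y_i$ into a fixed number $H\ge2$ of slices, with means $\bar x_h$ and proportions $\hat p_h\to p_h>0$. Put
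$$\widehat M_{\rm kn}=\sum_h\hat p_h(\bar x_h-\mu)(\bar x_h-\mu)^\top,\qquad \widehat M=\sum_h\hat p_h(\bar x_h-\bar x)(\bar x_h-\bar x)^\top .$$
The estimates $\widehat{\mathcal B}_{\rm kn}$ and $\widehat{\mathcal B}$ are spanned by $K$ leading eigenvectors of $\Sigma^{-1}\widehat M_{\rm kn}$ and $\widehat\Sigma^{-1}\widehat M$, respectively, where $\widehat\Sigma$ is the sample covariance matrix with divisor $n$.

Both procedures are affine equivariant. We measure all angles in standardized coordinates and accordingly take $\mu=0$ and $\Sigma=I_p$. If $\theta_1,\dots,\theta_K$ are the principal angles between two subspaces, the Frobenius metric used by Genschel (2017) satisfies $\mathbb F^2=2\sum_j\sin^2\theta_j$.

Let $\ell(b)=E\min(R,b)$, and partition $[0,1]$ into consecutive intervals $J_h$ of lengths $p_h$. We use the following coverage condition.

**(C)** The function $\ell$ is slowly varying. The law of $(U,G(Y))$, reweighted by $\min(R,b)/\ell(b)$, converges weakly as $b\to\infty$ to the law of a pair $(U,W)$. The variable $W$ has no atom at the $H-1$ interior endpoints of the $J_h$, and the vectors $m_h=E[U;\,W\in J_h]$ span $\mathcal B$.

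If $ER<\infty$, then $m_h=E[X;\,G(Y)\in J_h]/ER$, and (C) is just the usual requirement that the population slice means span $\mathcal B$. The longer formulation also admits Cauchy regressors. For example, consider the model

**(M)** $K=1$ and $Y=g_0(\beta^\top X)+\varepsilon$, where $g_0(t)\to\pm\infty$ as $t\to\pm\infty$.

If $R$ has tail index 1 and $ER=\infty$, the reweighting concentrates on large $R$. Under (M) this gives $W=1\{\beta^\top U>0\}$, so (C) holds.

**2.2. Data Contamination.** For $i\le k$, replace $x_i$ by $t_i\widetilde U_i$ and keep $y_i$. The $\widetilde U_i$ are independent uniform directions, independent of the sample. The number $k$ and the magnitudes $t_i>0$ are nonrandom and may depend on $n$, subject to
$$k=o(n),\qquad t_1+\dots+t_k=o(n).\tag{1}$$
The case $k=0$ is included. Whereas Genschel (2017) lets the magnitudes diverge at fixed $n$, here they grow with $n$.

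## 3 Main Results on Randomly Directed Outliers

**3.1. Results for Known Regressor Scatter.** With known scatter, this contamination is harmless.

**Theorem 1.** *Under (C) and (1), $\mathbb F(\widehat{\mathcal B}_{\rm kn},\mathcal B)\to0$ in probability. The same holds for the leading $K$-dimensional eigenspace of $\widetilde\Sigma^{-1}\widehat M$ whenever $\widetilde\Sigma$ consistently estimates a positive multiple of $\Sigma$.*

**3.2. Results for Unknown Regressor Scatter.** We begin with the finite sample identity.

**Theorem 2.** *Let $n\ge p\ge2$ and $x_i=r_iU_i$, where the $U_i$ are independent uniform directions and the lengths $r_1,\dots,r_n>0$ have any joint law and are independent of the directions. Put $S=\sum_ix_ix_i^\top$. Given the $x_i$, draw indices with replacement, with probabilities proportional to $x_{i1}^2+x_{i2}^2$, and stop when the $p$th distinct index appears. Let $N$ be the number of indices drawn more than once. Then, for every $\beta\ne0$,*
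$$E\sin^2\angle(\beta,S^{-1}\beta)=\frac{EN}{p}.\tag{2}$$

Thus each observation costs $1/p$ times its probability of being repeated in a birthday experiment. The competition among the draws accounts exactly for the interaction between outliers of different sizes. The next result transfers (2) to SIR.

**Theorem 3.** *Assume (C) and (1), and compute $S$ and $N$ from the contaminated regressors. Then $\mathbb F(\widehat{\mathcal B},S^{-1}\mathcal B)\to0$ in probability, and*
$$\frac{p-K}{p-1}\,\frac{EN}{p}-o(1)\ \le\ \tfrac12E\,\mathbb F^2(\widehat{\mathcal B},\mathcal B)\ \le\ K\,\frac{EN}{p}+o(1).\tag{3}$$
*In particular, for $K=1$, $E\sin^2\angle(\widehat{\mathcal B},\mathcal B)=EN/p+o(1)$.*

The link, the noise level and the number of slices have all disappeared from the leading term. No bound on the condition number of $S$ is required.

**Corollary 3.1.** *In Theorem 3, let $K=1$, $\mathrm{Cov}(X)=I_p$ and $k$ be fixed. Then $E\sin^2\angle(\widehat{\mathcal B},\mathcal B)$ converges to*

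*(a) $0$, if $\max_it_i/\sqrt n\to0$;*

*(b) $k/p$, if $k<p$ and $\min_it_i/\sqrt n\to\infty$;*

*(c) $p^{-1}E[1-(1-\Pi)^p-p\Pi(1-\Pi)^{p-1}]$, if $k=1$ and $t_1^2/n\to\tau\in(0,\infty)$.*

*Here $\Pi=\tau V/(2+\tau V)$, and $V$ is the sum of the squares of two coordinates of $U$.*

Part (b) is the average form of Genschel's repulsion mechanism, and part (c) describes its onset.

## 4 Heavy Tailed Regressors

In this section $k=0$, so the only outliers are those generated by the model.

**4.1. Results for a Fixed Number of Regressors.** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$, independent of i.i.d. uniform directions $U_i$. For $0<\alpha<2$, put
$$S_\alpha=\sum_{i\ge1}\Gamma_i^{-2/\alpha}U_iU_i^\top .$$

**Theorem 4.** *Assume (C).*

*(a) $\widehat{\mathcal B}$ is consistent if and only if $E[R^2;R\le r]$ is slowly varying, that is, if and only if $X$ lies in the domain of attraction of the normal law.*

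*(b) If $R$ has tail index $\alpha\in[1,2)$, then $\widehat{\mathcal B}$ converges in distribution to $S_\alpha^{-1}\mathcal B$. For $K=1$, the projection matrices satisfy*
$$EP_{\widehat{\mathcal B}}\ \longrightarrow\ \frac\alpha2\,P_{\mathcal B}+\Big(1-\frac\alpha2\Big)\frac{I_p}{p},\tag{4}$$
*and $E\sin^2\angle(\widehat{\mathcal B},\mathcal B)\to(1-\alpha/2)(1-1/p)$.*

By (4), the mean projection is that of a rule which returns the truth with probability $\alpha/2$ and otherwise guesses uniformly. This holds for every $p$.

**4.2. Results for Many Regressors.** Fix $K$, $H$ and $\alpha$, and consider one model for each $p$. Write $Z_{n,p}\rightsquigarrow c$ if
$$\lim_{p\to\infty}\limsup_{n\to\infty}P(|Z_{n,p}-c|>\delta)=0\quad\text{for every }\delta>0 .$$
Let $\theta_j$ and $\theta_j^{\rm kn}$ be the principal angles that $\widehat{\mathcal B}$ and $\widehat{\mathcal B}_{\rm kn}$ make with $\mathcal B$.

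**Theorem 5.** *Let $R$ have tail index $\alpha$.*

*(a) If $1\le\alpha<2$ and (C) holds, then for every $j\le K$,*
$$\cos^2\theta_j^{\rm kn}\rightsquigarrow1,\qquad\cos^2\theta_j\rightsquigarrow\frac\alpha2 .$$

*(b) If $0<\alpha<1$, (M) holds and $p_h=1/H$ for all $h$, then*
$$\cos^2\theta_1^{\rm kn}\rightsquigarrow0,\qquad\cos^2\theta_1\rightsquigarrow\frac1{2+\frac\pi2\cot^2(\pi\alpha/2)} .$$

In part (a), the slice means identify $\mathcal B$, and all of the error comes from $\widehat\Sigma$. In part (b), the slice means are themselves dominated by a few extreme points. Those points also dominate $\widehat\Sigma$, so multiplication by $\widehat\Sigma^{-1}$ suppresses them. The mechanism that makes SIR inconsistent in (a) therefore preserves part of the signal in (b).

## 5 Illustration

Consider Model 1 of Genschel (2017), $Y=X_1+\dots+X_p$ with $p=4$ and equal slices, but with spherical Cauchy regressors. By Theorem 4, the mean squared cosine of SIR tends to $5/8$. By Theorem 1, it tends to 1 if the scatter is known. Table 1 evaluates the limits for the same link and many regressors.

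*Table 1: Limiting squared cosine ($n\to\infty$, then $p\to\infty$) for multivariate $t_\alpha$ regressors, computed from Theorems 1, 4 and 5*

| $\alpha$ | 0.25 | 0.5 | 0.75 | 1 | 1.5 | $\ge2$ |
|---|---|---|---|---|---|---|
| $\Sigma$ known | 0 | 0 | 0 | 1 | 1 | 1 |
| $\Sigma$ estimated | 0.090 | 0.280 | 0.441 | 0.5 | 0.75 | 1 |

With estimated scatter the limit is continuous in $\alpha$, and the Cauchy case gives an angle of $45^\circ$. With known scatter it jumps at $\alpha=1$.

## 6 Conclusions and Recommendations

For randomly directed outliers, the two versions of SIR fail in different ranges. Under (C) and (1), only the sample covariance matrix causes inconsistency. Replacing it by a consistent robust estimate of shape then suffices, and the slice means can be left alone. In the setting of Theorem 5(b), even the true scatter matrix is a worse choice than the sample covariance matrix.

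The exact mean formula concerns one direction. For $K>1$ we have the bounds (3), the consistency criterion, the limit law and its behavior for large $p$. Theorem 5 concerns iterated limits and gives no rates. For $\alpha<1$, models with several indices are not treated.

## 7 Proofs

**7.1. Proof of Theorem 2.** Conditioning on the lengths, we may take them to be fixed. Let $\theta=\angle(\beta,S^{-1}\beta)$ and
$$\mathcal J=E\,\frac{p\cos^2\theta-1}{p-1}=1-\frac p{p-1}E\sin^2\theta .$$
We must show that $\mathcal J=1-EN/(p-1)$.

*Step 1: removing the inverse.* The map $v\mapsto Sv/|Sv|$ of the unit sphere has Jacobian $\det S/|Sv|^p$. The law of $S$ is orthogonally invariant. We may therefore average over unit vectors $\beta$, substitute $\beta=Sv/|Sv|$, and then fix $v=e_1$. With $y=Se_1$, this gives
$$E\frac{\det S}{|y|^p}=1,\qquad \mathcal J=E[\det S\;\mathcal K(y)],\qquad \mathcal K(y)=\frac{py_1^2-|y|^2}{(p-1)|y|^{p+2}}.\tag{5}$$

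*Step 2: an integral for $\mathcal K$.* Let $\omega$ be a uniform unit vector orthogonal to $e_1$. For $y_1>0$,
$$\mathcal K(y)=E_\omega(y_1+\mathrm i\,\omega^\top y)^{-p}.\tag{6}$$
This is a case of the classical Laplace integral for Gegenbauer polynomials, and it can be checked as follows.

The left side is the Kelvin transform of a harmonic quadratic, so it is harmonic. The right side is harmonic because $(e_1+\mathrm i\omega)^\top(e_1+\mathrm i\omega)=0$. Both are symmetric about the first axis and equal $y_1^{-p}$ on it. Near the axis, expand their difference as $\sum_jc_j(y_1)(y_2^2+\dots+y_p^2)^j$. Then $c_0=0$ and $c_j''+(2j+2)(2j+p-1)c_{j+1}=0$. Hence the difference vanishes near the axis, and by analyticity on the whole half-space.

Apply (6) at $y+\eta e_1$ with $\eta>0$. By invariance we may take $\omega=e_2$ inside the expectation over $S$. Also, $z^{-p}=\int_0^\infty t^{p-1}e^{-tz}dt/(p-1)!$ for $\mathrm{Re}\,z>0$. Fubini's theorem applies because $\eta>0$ and $\det S$ is bounded. Since $|\mathcal K(y+\eta e_1)|\le|y|^{-p}$, dominated convergence and (5) give
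$$\mathcal J=\lim_{\eta\downarrow0}\int_0^\infty\frac{t^{p-1}e^{-\eta t}}{(p-1)!}\,E\Big[\det S\prod_ie^{-tq_i}\Big]dt,\qquad q_i=x_{i1}(x_{i1}+\mathrm ix_{i2}).\tag{7}$$

*Step 3: one observation.* Put $u_i=(x_{i1}^2+x_{i2}^2)/2$ and $\Psi_i(t)=1-Ee^{-tu_i}$. If $\phi$ is the polar angle of $(x_{i1},x_{i2})$, then $q_i=u_i(1+e^{2\mathrm i\phi})$. The angle $\phi$ is uniform and independent of $(u_i,x_{i3},\dots,x_{ip})$. Averaging over it gives
$$E_\phi e^{-tq_i}=e^{-tu_i},\qquad E_\phi[e^{2\mathrm i\phi}e^{-tq_i}]=0.\tag{8}$$
In particular, $Ee^{-tq_i}=1-\Psi_i(t)$.

Now consider $C_i=E[e^{-tq_i}x_ix_i^\top]$. By sign symmetry, its off-diagonal entries vanish outside the leading $2\times2$ block. By (8), that block has trace $2\Psi_i'(t)$ and satisfies $(C_i)_{11}-(C_i)_{22}+2\mathrm i(C_i)_{12}=0$. It is therefore $\Psi_i'(t)I_2$ plus a multiple of the nilpotent matrix
$$\begin{pmatrix}1&\mathrm i\\ \mathrm i&-1\end{pmatrix}.$$

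If $p\ge3$, the remaining diagonal entries equal $E[x_{i3}^2e^{-tu_i}]$. Given $x_{i1}^2+x_{i2}^2+x_{i3}^2=s^2$, the coordinate $x_{i3}$ is uniform on $[-s,s]$. Moreover,
$$\frac1{2s}\int_{-s}^s(1+tx^2)e^{-t(s^2-x^2)/2}dx=\frac1{2s}\Big[xe^{-t(s^2-x^2)/2}\Big]_{-s}^s=1 .$$
Hence $E[x_{i3}^2e^{-tu_i}]=\Psi_i(t)/t$. Thus all the $C_i$ are triangular in one common complex basis, with diagonals
$$(\Psi_i',\ \Psi_i',\ \Psi_i/t,\dots,\Psi_i/t).$$

*Step 4: the determinant.* For $p$ matrices $M_i$, let $\mathcal D(M_1,\dots,M_p)$ be the coefficient of $s_1\cdots s_p$ in $\det\sum_is_iM_i$. This unnormalized mixed discriminant is linear in each argument. By the Cauchy–Binet formula, $\det S=\sum_{|I|=p}\mathcal D(x_ix_i^\top:i\in I)$. Independence gives
$$E\Big[\det S\prod_ie^{-tq_i}\Big]=\sum_{|I|=p}\mathcal D(C_i:i\in I)\prod_{l\notin I}(1-\Psi_l).$$
By Step 3,
$$\mathcal D(C_i:i\in I)=\frac{(p-2)!}{t^{p-2}}\sum_{\substack{i,j\in I\\ i\ne j}}\Psi_i'\Psi_j'\prod_{l\in I\setminus\{i,j\}}\Psi_l ,$$
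where the pairs are ordered. These terms are nonnegative, so monotone convergence in (7) yields
$$(p-1)\mathcal J=\sum_{|I|=p}\sum_{\substack{i,j\in I\\ i\ne j}}\int_0^\infty\Psi_i'\cdot t\Psi_j'\prod_{l\in I\setminus\{i,j\}}\Psi_l\prod_{l\notin I}(1-\Psi_l)\,dt.\tag{9}$$

*Step 5: the sampling experiment.* We use the standard Poisson embedding of urn schemes (cf. Karlin, 1967). Given the data, draw index $i$ at the times of a Poisson process of rate $u_i$, independently over $i$. The successive draws have the law stated in the theorem.

Unconditionally, the $n$ processes are still independent. The first draw of $i$ has distribution function $\Psi_i$, and $t\Psi_j'(t)=E[tu_je^{-tu_j}]$ is the probability of exactly one draw of $j$ by time $t$. Each integral in (9) is therefore the probability that $I$ is the set of indices drawn, that $i$ ends the experiment, and that $j$ has been drawn exactly once. The sum is the expected number of unrepeated indices among the first $p-1$ to appear, which is $p-1-EN$. ∎

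For i.i.d. vectors, the same embedding gives a useful formula. Let $\Psi(t)=1-Ee^{-tu_1}$, now averaged over the length as well, and put $\kappa(t)=t\Psi'(t)/\Psi(t)$. The stopping time $T_n$ is the $p$th smallest of $n$ independent variables with distribution function $\Psi$. Given $T_n$, each earlier index is unrepeated with probability $\kappa(T_n)$. Hence
$$EN=(p-1)\{1-E\kappa(T_n)\}.\tag{10}$$
As a check, standard normal vectors have $\Psi(t)=t/(1+t)$ and $\kappa=1-\Psi$. Then (2) equals $(p-1)/(n+1)$, as given by the real version of the beta law of Reed et al. (1974).

**7.2. Proofs of Theorems 1 and 3 and Corollary 3.1.**

**Lemma 1.** *Under (C) and (1), there are constants $b_n$ such that $(n/b_n)^2\widehat M$ and $(n/b_n)^2\widehat M_{\rm kn}$ both converge in probability to $M=\sum_hm_hm_h^\top/p_h$, whose range is $\mathcal B$.*

*Proof.* Choose $b_n\to\infty$ with $b_n=n\ell(b_n)$. This is possible because $\ell(b)/b$ is positive and continuous and falls from 1 to 0. Slow variation gives
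$$bP(R>b)\le2\{\ell(b)-\ell(b/2)\}=o(\ell(b)),$$
and hence $E\min(R,b)^2=2\int_0^brP(R>r)\,dr=o(b\ell(b))$. Thus $nP(R>b_n)\to0$ and $nE\min(R,b_n)^2/b_n^2\to0$.

Write $x_i=R_iU_i$ for the uncontaminated sample. Truncation at $b_n$, Chebyshev's inequality and (C) show that
$$b_n^{-1}\sum_iR_i\,\varphi(U_i,G(y_i))\to E\varphi(U,W)$$
in probability, for every bounded $\varphi$ that is almost surely continuous at $(U,W)$.

On the scale of $G(y)$, the empirical slice boundaries converge to the endpoints of the $J_h$. By the last display, the observations within $\delta$ of an interior endpoint have total length at most $b_n\{\epsilon(\delta)+o_P(1)\}$, where $\epsilon(\delta)\to0$ as $\delta\to0$. So the sum over slice $h$, divided by $b_n$, tends to $m_h$.

Contamination changes that sum by at most $\sum_{i\le k}(R_i+t_i)$. This is $o_P(b_n)$, because $k\ell(b_n)=o(b_n)$ and $b_n/n$ is bounded away from zero. Finally, $\sum_hm_h=EU=0$, so centering at $\bar x$ does not affect the limit. ∎

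Theorem 1 follows by continuity of eigenspaces at a spectral gap. For Theorem 3 we must allow $S$ to be badly conditioned and dependent on $\widehat M$.

**Lemma 2.** *Let $A_n$ be random positive definite matrices with orthogonally invariant laws, and let $A_n\preceq\widetilde A_n\preceq(1+o_P(1))A_n$. Let positive semidefinite matrices $M_n$ converge in probability to a fixed $M$ with range $\mathcal B$. If $\mathcal W_n$ is spanned by $K$ leading eigenvectors of $\widetilde A_nM_n$, then $\mathbb F(\mathcal W_n,A_n\mathcal B)\to0$ in probability.*

*Proof.* We pass to $K$th exterior powers. Let $v$ be a unit Plücker vector of $\mathcal B$, and put $\mathcal A_n=\wedge^KA_n/\|\wedge^KA_n\|$. The matrix $\mathcal A_n$ dominates the projection on the Plücker vector of a leading eigenspace of $A_n$. By invariance, $v^\top\mathcal A_nv$ is therefore stochastically at least $(v^\top v_*)^2$, where $v_*$ is a unit Plücker vector of a uniform random subspace. This variable is almost surely positive, so $1/(v^\top\mathcal A_nv)=O_P(1)$.

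Exterior powers preserve the order of positive semidefinite matrices, and $\wedge^KM$ is a positive multiple of $vv^\top$. Hence $\wedge^K(\widetilde A_nM_n)$ is a positive multiple of $\mathcal A_nvv^\top+E_n$, with $\|E_n\|=o_P(1)$. The spectrum is uniformly continuous on bounded sets of matrices, so the largest eigenvalue of this matrix is $\lambda_n=v^\top\mathcal A_nv+o_P(1)$.

A unit Plücker vector $\hat v$ of $\mathcal W_n$ satisfies $\lambda_n\hat v=(v^\top\hat v)\mathcal A_nv+E_n\hat v$. Its distance from the line through $\mathcal A_nv$ is thus at most $\|E_n\|/\lambda_n=o_P(1)$. That line represents $A_n\mathcal B$. Since the cosine between two Plücker lines is the product of the cosines of the principal angles, the claim follows. ∎

*Proof of Theorem 3.* Let $\delta_n=n\bar x^\top S^{-1}\bar x$. Changing the sign of one $x_i$ preserves $S$ and the joint law of the regressors, so $E\delta_n=n^{-1}E\sum_ix_i^\top S^{-1}x_i=p/n$. Also $(1-\delta_n)S\preceq n\widehat\Sigma\preceq S$. Lemmas 1 and 2, with $A_n=S^{-1}$, give the first assertion.

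As $\mathbb F$ is bounded, it remains to prove (3) for $S^{-1}\mathcal B$. Let $\beta_1,\dots,\beta_K$ be an orthonormal basis of $\mathcal B$, and let $v=S^{-1}\beta_1/|S^{-1}\beta_1|$. Then
$$\mathrm{dist}^2(v,\mathcal B)\le\tfrac12\mathbb F^2(S^{-1}\mathcal B,\mathcal B)=\sum_j\mathrm{dist}^2(\beta_j,S^{-1}\mathcal B)\le\sum_j\sin^2\angle(\beta_j,S^{-1}\beta_j).$$
The component of $v$ orthogonal to $\beta_1$ is spherically distributed in $p-1$ dimensions. Take expectations and use (2). ∎

*Proof of Corollary 3.1.* Over the uncontaminated observations, $\sum u_i/n\to1$ and $\max u_i/n\to0$ in probability. Their first $p$ draws are therefore distinct with probability tending to one, and then only outliers contribute to $N$.

In (a), with probability tending to one no outlier is drawn. In (b), the experiment cannot end before the first uncontaminated draw, and with probability tending to one every outlier has been drawn twice by then. In (c), the outlier is repeated exactly when it occurs at least twice in the first $p$ draws, and its selection probability converges in law to $\Pi$. ∎

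**7.3. Proof of Theorem 4.** Let $\Psi_0(t)=1-Ee^{-tR^2}$ and $\kappa_0=t\Psi_0'/\Psi_0$. Then $\Psi(t)=E\Psi_0(tV/2)$. We use two standard facts (Bingham et al., 1987, Corollary 8.1.7 and Section 1.7).

- The function $\Psi_0$ is regularly varying at 0 with index $a\in(0,1)$ exactly when $R$ has tail index $2a$. It has index 1 exactly when $E[R^2;R\le r]$ is slowly varying.
- For a smooth increasing concave $f$ with $f(0)=0$, regular variation at 0 with index $a>0$ is equivalent to $tf'(t)/f(t)\to a$.

If $\Psi_0$ has index $a$, bounded convergence gives $\Psi(t)/\Psi_0(t)\to E(V/2)^a$, so $\kappa(0+)=a$. Since $T_n\to0$ in probability and $0\le\kappa\le1$, (10) gives
$$EN\to(p-1)(1-a).\tag{11}$$
With $a=1$, this and (3) prove sufficiency in (a).

Conversely, consistency and (3) imply $E\kappa(T_n)\to1$. Suppose that $\kappa(t_j)\le1-\delta$ along some sequence $t_j\downarrow0$. The function $\Psi-t\Psi'$ is nondecreasing, so $1-\kappa(t)\ge\delta/2$ whenever $\Psi(t_j)\le\Psi(t)\le2\Psi(t_j)$. For $n_j=\lfloor1/\Psi(t_j)\rfloor$, the probability that $T_{n_j}$ lies in this range tends to $P(1\le\Gamma_p\le2)>0$, a contradiction. Thus $\kappa(0+)=1$.

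Now $\Psi_0-t\Psi_0'$ is also nondecreasing, and $\Psi(t)\le2\Psi_0(t/4)$ by concavity. Therefore
$$1-\kappa(t)\ge\tfrac12P(V\ge\tfrac12)\{1-\kappa_0(t/4)\}.$$
So $\kappa_0(0+)=1$, which proves necessity.

For (b), we use the order statistics representation of LePage et al. (1981): if positive i.i.d. variables have tail index $\gamma\in(0,1)$, their decreasing rearrangement, suitably normed and padded with zeros, converges in law in $\ell^1$ to $(\Gamma_i^{-1/\gamma})_{i\ge1}$.

Apply this to the $R_i^2$. The attached directions remain i.i.d. uniform and independent of the lengths, so a multiple of $S$ converges in law to $S_\alpha$. Theorem 3 gives the limit law of $\widehat{\mathcal B}$, and (11) gives the mean squared sine. For $K=1$, the limit of $EP_{\widehat{\mathcal B}}$ has trace one and commutes with all orthogonal maps fixing $\mathcal B$. It thus has the form $cP_{\mathcal B}+(1-c)I_p/p$, and the mean squared sine forces $c=\alpha/2$. ∎

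**7.4. The Matrix $S_\alpha$ for Large $p$.** Let $a=\alpha/2\in(0,1)$, $c_a=\pi a/\sin\pi a$ and $w_i=(c_a\Gamma_i/p)^{-1/a}$. If the $z_i$ are independent standard normal vectors in $\mathbb R^p$, then $\{\sqrt{w_i}z_i\}$ and $\{\Gamma_i^{-1/\alpha}U_i\}$ are isotropic Poisson processes. Both have mean measure proportional to $r^{-\alpha}$ outside the ball of radius $r$. They therefore agree in law up to a constant scale factor, which does not affect angles. Random matrices built in this way were studied by Benaych-Georges (2005) and Cabanal-Duvillard (2005).

The process $\{w_i\}$ is a superposition of $p$ independent copies of a fixed Poisson process. By the law of large numbers,
$$\frac1p\sum_if(w_i)\to\langle f\rangle:=\frac{\sin\pi a}\pi\int_0^\infty f(w)w^{-1-a}dw$$
for every $f\ge0$ with $\langle f\rangle<\infty$. Here and below, limits as $p\to\infty$ are in probability.

**Lemma 3.** *Let the $z_i$ be independent standard normal vectors of dimension $p'\in\{p-1,p\}$, independent of the $w_i$. Put $A=(\sum_iw_iz_iz_i^\top)^{-1}$ and $h_{ii}=w_iz_i^\top Az_i$. Then*

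*(a) $\|A\|=O_P(1/p)$, $\mathrm{tr}\,A\to1$ and $p\,\mathrm{tr}\,A^2\to1/a$;*

*(b) $p^{-1}\sum_iw_i^\nu(1-h_{ii})\to\langle w^\nu/(1+w)\rangle$ for $a<\nu\le1$;*

*(c) $\sum_iw_i^\nu|Az_i|^2\to a^{-1}\langle w^\nu/(1+w)^2\rangle$ for $a<\nu\le2$.*

*Proof.* Define $A_i$ like $A$, with term $i$ omitted. Each $A_i^{-1}$ dominates $w_{4p}$ times one of the two Wishart matrices formed from $z_1,\dots,z_{2p}$ and from $z_{2p+1},\dots,z_{4p}$. Their smallest eigenvalues, divided by $p$, tend to $(\sqrt2-1)^2$ (Silverstein, 1985), and $w_{4p}\to(4c_a)^{-1/a}$. Hence, for a constant $C$, with probability tending to one
$$\|A\|\le\sup_i\|A_i\|\le C/p.\tag{12}$$

We next use the Marchenko–Pastur theorem in the form of Silverstein and Bai (1995). Suppose that the empirical law of $Lp$ nonnegative weights, independent of the $z_i$, converges almost surely to a fixed probability law $\rho$. Then, for $x>0$, the normalized trace of $(p^{-1}\sum_{i\le Lp}w_iz_iz_i^\top+xI)^{-1}$ tends to the positive solution $m$ of
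$$1=xm+L\int\frac{wm}{1+wm}\,\rho(dw).$$
In our case, $\rho$ is the law of $(c_as)^{-1/a}$ with $s$ uniform on $[0,L]$.

The terms with $i>Lp$ change the normalized trace by at most $\sum_{i>Lp}w_i|z_i|^2/(x^2pp')$, which is negligible as $p\to\infty$ and then $L\to\infty$. Since $\langle wm/(1+wm)\rangle=m^a$, the eigenvalues $\lambda_j$ of $pA$ satisfy
$$\frac1{p'}\sum_j\frac{\lambda_j}{1+x\lambda_j}\to m(x),\qquad 1=xm(x)+m(x)^a .$$
On (12), the left side has uniformly bounded first and second derivatives for $x\ge0$. Its value and derivative at 0 therefore converge to $m(0)=1$ and $m'(0)=-1/a$. This proves (a).

Put $\xi_i=z_i^\top A_iz_i$ and $\chi_i=p\,z_i^\top A_i^2z_i$. The Sherman–Morrison formula gives
$$1-h_{ii}=\frac1{1+w_i\xi_i},\qquad|Az_i|^2=\frac{\chi_i}{p(1+w_i\xi_i)^2}.$$
By interlacing, $0\le\mathrm{tr}\,A_i^j-\mathrm{tr}\,A^j\le\|A_i\|^j$ for $j=1,2$. Given $A_i$ with $\|A_i\|\le C/p$, the fourth central moments of $\xi_i$ and $\chi_i$ are $O(p^{-2})$. A union bound and (a) then give $\xi_i\to1$ and $\chi_i\to1/a$, uniformly over $i\le Lp$.

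The remaining terms in (b) and (c) sum to at most $p^{-1}\sum_{i>Lp}w_i^\nu(1+\chi_i)$. Given the weights, $\chi_i1\{\|A_i\|\le C/p\}$ has mean at most $C^2$. Since $\nu>a$, this remainder is negligible as $p\to\infty$ and then $L\to\infty$. The law of large numbers for the weights completes the proof. ∎

Let $S_*=\sum_iw_iz_iz_i^\top$ with $p'=p$, and let $B$ have $K$ orthonormal columns. A quadratic form of bounded norm, evaluated at a uniform unit vector, has variance $O(1/p)$. Orthogonal invariance, polarization and Lemma 3(a) therefore give, for every $a\in(0,1)$,
$$pB^\top S_*^{-1}B\to I_K,\qquad p^2B^\top S_*^{-2}B\to I_K/a.\tag{13}$$

**7.5. Proof of Theorem 5.** The squared cosines between $S_*^{-1}\mathcal B$ and $\mathcal B$ are the eigenvalues of
$$(B^\top S_*^{-1}B)(B^\top S_*^{-2}B)^{-1}(B^\top S_*^{-1}B),$$
which tends to $aI_K$ by (13). Together with Theorems 1 and 4(b), this proves part (a). For part (b), take $\beta=e_1$ and note that $a<1/2$.

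*Step 1: the limit as $n\to\infty$.* Apply the representation of LePage et al. (1981) to the $R_i$ themselves, with norming constants $b_n$. Write $x_i^*=\Gamma_i^{-1/\alpha}U_i$ for the limiting points, and put
$$d=\sum_i\mathrm{sign}(x^*_{i1})\,x_i^*,\qquad s=\sum_ix_i^* .$$
For each fixed $i$, model (M) places the $i$th longest observation in slice $H$ or slice 1, according to the sign of its first coordinate, with probability tending to one. By the $\ell^1$ convergence, the sums over these two slices, divided by $b_n$, converge in law to $(s+d)/2$ and $(s-d)/2$. The other normed slice sums tend to zero. Hence, jointly in law,
$$\frac{n\widehat\Sigma}{b_n^2}\to S_\alpha,\qquad\frac{n^2\widehat M_{\rm kn}}{b_n^2}\to\frac H2(dd^\top+ss^\top),\qquad\frac{n^2\widehat M}{b_n^2}\to\frac H2(dd^\top+\vartheta ss^\top),\tag{14}$$
where $\vartheta=1-2/H\in[0,1)$.

*Step 2: known scatter.* We have $\cos^2\theta_1^{\rm kn}\le(\widehat M_{\rm kn})_{11}/\|\widehat M_{\rm kn}\|$. By (14), the limit in law of this ratio is at most $(d_1^2+s_1^2)/|s|^2$. Given the $\Gamma_i$, the means of $|d_1|$, $|s_1|$ and $|s^\top U_1-\Gamma_1^{-1/\alpha}|$ are all at most $p^{-1/2}\sum_i\Gamma_i^{-1/\alpha}$. The ratio therefore tends to zero as $p\to\infty$.

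*Step 3: the vector $S_*^{-1}d$.* By Section 7.4, we may take $x_i^*=\sqrt{w_i}(\zeta_i,z_i)$, with independent standard normal $\zeta_i\in\mathbb R$ and $z_i\in\mathbb R^{p-1}$, and replace $S_\alpha$ by $S_*=\sum_ix_i^*x_i^{*\top}$. Let $A$ be as in Lemma 3 with $p'=p-1$, let $\sigma_i=\mathrm{sign}\,\zeta_i$, and put
$$f=\sum_iw_i\zeta_iz_i,\qquad\tilde f=\sum_i\sqrt{w_i}\,\sigma_iz_i,$$
$$Q_1=\sum_iw_i\zeta_i^2-f^\top Af,\qquad Q_2=\sum_i\sqrt{w_i}\,|\zeta_i|-f^\top A\tilde f .$$
All sums converge absolutely because $a<1/2$. With $\lambda=Q_2/Q_1$, block inversion gives
$$S_*^{-1}d=(\lambda,\ A\tilde f-\lambda Af),\qquad d^\top S_*^{-1}d=\tilde f^\top A\tilde f+\lambda^2Q_1.\tag{15}$$
Also $S_*^{-1}e_1=(1,-Af)/Q_1$, so (13) gives
$$Q_1/p\to1,\qquad|Af|^2\to(1-a)/a .$$

To handle the other terms, define operators on $\ell^2$ as follows. Let $D=\mathrm{diag}(\sqrt{w_i})$, let $T$ have columns $\sqrt{w_i}Az_i$, and let $P$ have entries $\sqrt{w_iw_j}\,z_i^\top Az_j$. Then $TT^\top=A$, and $P$ is an orthogonal projection of rank $p-1$. As absolutely convergent double sums,
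$$Q_2=\zeta^\top D(I-P)\sigma,\qquad\tilde f^\top A\tilde f=\sigma^\top P\sigma,$$
$$|A\tilde f|^2=\sigma^\top T^\top T\sigma,\qquad(Af)^\top A\tilde f=\zeta^\top DT^\top T\sigma .$$

Condition on all $w_i$ and $z_i$. The pairs $(\zeta_i,\sigma_i)$ are i.i.d. and centered, with finite fourth moments. The variance of each form is thus at most a constant times the squared Frobenius norm of its matrix. By Lemma 3,
$$\|D(I-P)\|_F^2=\sum_iw_i(1-h_{ii})=O_P(p),\qquad\|P\|_F^2=p-1,$$
$$\|T^\top T\|_F^2=\mathrm{tr}\,A^2=O_P(1/p),\qquad\|DT^\top T\|_F^2\le\|A\|\sum_iw_i^2|Az_i|^2=O_P(1/p).$$
So the first two forms differ from their conditional means by $o_P(p)$, and the last two by $o_P(1)$.

To compute those means, note that $E\zeta_i\sigma_i=\sqrt{2/\pi}$ and that the beta integral gives
$$\Big\langle\frac{w^{1/2}}{1+w}\Big\rangle=\tan\pi a,\qquad\Big\langle\frac{w^{3/2}}{(1+w)^2}\Big\rangle=\Big(\frac12-a\Big)\tan\pi a .$$
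With $\lambda_0=\sqrt{2/\pi}\,\tan\pi a$, Lemma 3 now yields
$$\frac{Q_2}p\to\lambda_0,\qquad\frac{\tilde f^\top A\tilde f}p\to1,\qquad|A\tilde f|^2\to1,\qquad(Af)^\top A\tilde f\to\frac{1-2a}{2a}\lambda_0 .$$
Substitution in (15) shows that $\lambda\to\lambda_0$, that $d^\top S_*^{-1}d/p\to1+\lambda_0^2$, and that
$$|A\tilde f-\lambda Af|^2\to1-\frac{1-2a}a\lambda_0^2+\frac{1-a}a\lambda_0^2=1+\lambda_0^2 .$$
Consequently $|S_*^{-1}d|^2\to1+2\lambda_0^2$ and
$$\cos^2\angle(e_1,S_*^{-1}d)\to\frac{\lambda_0^2}{1+2\lambda_0^2}=\frac1{2+\frac\pi2\cot^2\pi a}.\tag{16}$$

*Step 4: the vector $s$ is negligible.* Multiplying the $x_i^*$ by independent random signs preserves their law and leaves $S_*$ and $d$ unchanged. Over these signs:

- $s^\top S_*^{-1}s$ has mean $p$ and variance at most $2p$;
- $d^\top S_*^{-1}s$ has mean zero and variance $d^\top S_*^{-1}d$;
- $|S_*^{-1}s|^2$ has mean $\mathrm{tr}\,S_*^{-1}=O_P(1)$.

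Thus, for $Z=[d,\sqrt\vartheta\,s]$, we have $Z^\top S_*^{-1}Z/p\to\mathrm{diag}(1+\lambda_0^2,\vartheta)$. With probability tending to one, the largest eigenvalue of $S_*^{-1}ZZ^\top$ is therefore simple, with eigenvector $S_*^{-1}\{d+o_P(1)s\}$. The squared cosine between this vector and $e_1$ has the limit (16).

Finally, having a simple largest eigenvalue whose eigenvector has squared cosine strictly within $\delta$ of that limit is an open condition. The portmanteau theorem, applied to (14), completes the proof. ∎
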